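# Sampling Bandlimited Graph Signals from Geodesic Distances and Estimated Energies: Sharp Thresholds on Weighted Paths and Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent sampling according to the vertex energies (leverage scores) stably recovers $k$-bandlimited graph signals from $(1+\varepsilon)k\log k$ samples. It has been proposed to lower this number by using geodesic (hop) distances as well. We determine the possible gain on paths and ladders, for all rules that see the distances and estimates of the energies but not the edge weights. The samples may be arbitrarily dependent. On weighted paths with $k\log k\ll n\le k^{1+o(1)}$ vertices and relative estimation error $k/n\ll\gamma\ll1$, the worst-case threshold for a bounded condition number is exactly $\frac12k\log k$. On weighted ladders with about $2k\log^2k$ vertices and relative error $\log^{-2}k\ll\gamma\ll1$, it is $k\log k$, so nothing is gained. Order $k\log k$ remains necessary on paths of suitable length for every positive estimation error, however small.

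## I. Introduction

A signal on a network is called $k$-bandlimited when it is a combination of the first $k$ Laplacian eigenvectors [2]. If these eigenvectors are known, one can select $O(k)$ vertices from which all such signals are stably recovered [3]. Random sampling avoids computing them. The authors of [4] showed that $O(k\log k)$ independent draws suffice when each vertex is drawn in proportion to its energy, and that the energies can be estimated by filtering random vectors. Sampling of groups and of random local combinations was studied in [5], [6].

Shen, Xian and Cheng [1] extended the result of [4] to local measurements given by a polynomial of the Laplacian. They also reordered the sampling probabilities by geodesic distance, so that the samples overlap less; distance-based selection appears earlier in [7]. This raises the question of how many samples can be saved by any use of distances and energies.

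There are reasons to expect a large saving in one dimension. The usual $k\log k$ lower bound is a coupon collector argument, which applies only to independent draws [9]. The closest earlier work [8] combines leverage scores with spatial position through dependent sampling. It retains the $O(k\log k)$ guarantee for general subspaces and removes the logarithm for polynomial regression on an interval.

In this letter, we show that the logarithm cannot be removed even on weighted paths, and we find the exact leading constant. Section II states the model and the results. Section III gives an interpolation inequality for weighted paths and a rule that halves the number of samples, see Algorithm 1. Section IV constructs the examples for the lower bounds, and Section V concludes. The proofs for Section III are in the Appendix.

## II. Sampling Rules Based on Distances and Energies

In this section, we specify what a sampling rule may use, and then state the thresholds.

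### A. Preliminaries

Consider a connected graph on $\{1,\dots,n\}$ with positive edge weights and Laplacian $L$. Its eigenvalues are $\lambda_1\le\dots\le\lambda_n$, and we assume $2\le k<n$ and $\lambda_k<\lambda_{k+1}$. The columns of $U_k$ are the first $k$ orthonormal eigenvectors, and their span is the *band*. Write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The $i$-th row of $U_k$ is $a_i\in\mathbb R^k$, and $\rho_i=\|a_i\|^2$ is the *energy* of vertex $i$. Thus $\sum_i a_ia_i^T=I$ and $\sum_i\rho_i=k$. Logarithms are natural.

The *condition number* $\kappa(S)$ of a vertex set $S$ is the infimum of $\beta/\alpha$ over all $\alpha,\beta>0$ and $d_i\ge0$ such that

$$\alpha\|x\|^2\le\sum_{i\in S}d_ix_i^2\le\beta\|x\|^2\quad\text{for all }x\text{ in the band}.\tag{1}$$

### B. Sampling Rules and Thresholds

Estimates $\hat\rho_i$ are *$\gamma$-accurate* if $|\log(\hat\rho_i/\rho_i)|\le\gamma$ for all $i$. A *rule* is any randomized procedure that receives $k$, the edge set and such estimates, and returns a set $S$. It therefore knows all geodesic distances, which count edges as in [1]. Sampling from the reordered estimated distribution of [1], with or without repetition, is a rule. So is stratified or equally spaced sampling along a path.

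**Theorem II.1.** *Fix $\varepsilon\in(0,1/2)$.*

*(i) There are $\gamma,\kappa_0,C>0$, depending only on $\varepsilon$, and a rule with the following property. On every weighted path, given $\gamma$-accurate estimates, it returns a set with*

$$|S|\le(\tfrac12+\varepsilon)k\log k+Ck\log(en/k)$$

*such that $\kappa(S)\le\kappa_0$ with probability at least $1-4k^{-\gamma}$. The rule also supplies the weights $d_i$.*

*(ii) Let $k\to\infty$, and let $M=n/k$ satisfy $M/\log k\to\infty$ and $M=k^{o(1)}$. There is a random weighting of the $n$-vertex path for which always $\rho_i=(1+O(1/M))k/n$ for all $i$, and*

$$\mathbb P\{\kappa(S)>M\}\to1$$

*uniformly over fixed sets with $|S|\le(\frac12-\varepsilon)k\log k$.*

If $\gamma M\to\infty$, all weightings in (ii) admit the same input $\hat\rho_i=k/n$. The output of a rule is then independent of the weighting. Hence every rule using that few vertices fails on some weighting with probability $1-o(1)$, even if the $d_i$ are chosen with full knowledge of the graph. For $k/n\ll\gamma\ll1$, the two parts give the threshold $\frac12k\log k$.

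The saving disappears on the *ladder*, the grid with two rows.

**Theorem II.2.** *Fix $\varepsilon\in(0,1)$, let $k\to\infty$ and put $M=\lceil\log^2k\rceil$. A ladder with $(2+o(1))kM$ vertices has a random weighting whose energies are always $(1+O(1/M))/M$ on the top row and $(1+O(1/M))/M^2$ on the bottom row. For this weighting, $\mathbb P\{\kappa(S)>M\}\to1$ uniformly over fixed sets with $|S|\le(1-\varepsilon)k\log k$.*

More accurate estimates do not change the order of magnitude.

**Theorem II.3.** *Fix $\kappa_0\ge1$ and let $k\to\infty$. There is $n=O_{\kappa_0}(k\log^2k)$ such that, for every $\gamma>0$, the $n$-vertex path has a random weighting for which $\hat\rho_i=k/n$ is always $\gamma$-accurate and $\mathbb P\{\kappa(S)>\kappa_0\}\to1$. The convergence is uniform over $\gamma$ and over fixed sets with*

$$|S|\le\frac{k\log k}{40\log(5\kappa_0)}.$$

**Remark II.4.** The results apply to the local measurements $(g(L)x)_i$ of [1]. Let $c_1>0$ and $c_2$ be the extreme values of $g(\lambda_j)^2$ for $j\le k$. Since $g(L)$ maps the band onto itself, (1) gives frame bounds $\alpha c_1$ and $\beta c_2$ for these measurements. Conversely, the frame inequality of [1, Theorem II.1] implies $\kappa(S)\le\frac{1+\delta}{1-\delta}(c_2/c_1)^2$.

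For any given $g$ with $g(0)\ne0$, multiply all edge weights in our examples by a small constant. The band is unchanged, $c_2/c_1$ tends to $1$, and the optimal distribution of [1] tends to $(\rho_i/k)$.

## III. A Sampling Distribution for Weighted Paths

In this section, we show that two nearby samples account for half of the energy at each vertex between them, when the energies there are nearly equal. Random samples are then needed only for the other half.

### A. An Interpolation Inequality

**Theorem III.1.** *Let $[i,j]$ be an interval of $N$ vertices in a weighted path, on which $\underline\rho\le\rho_l\le\bar\rho$. Suppose that $N\bar\rho\log(eN)\le\delta^2$, where $0<\delta\le1/2$. Then for every $l\in[i,j]$ there is a convex combination $h_l$ of $a_i$ and $a_j$ with*

$$\|a_l-h_l\|^2\le\rho_l-\tfrac12\underline\rho+42\,\delta\bar\rho.\tag{2}$$

No bound on the edge weights or on the spectral gap is assumed. The examples in Section IV-B show that the coefficient $\frac12$ cannot be increased.

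### B. Two-Stage Sampling

**Algorithm 1.**

**Input:** $n$, $k$, a number $0<\delta\le1/10$, and $\delta$-accurate estimates $\hat\rho_l$.

**Initialization:** Set

$$\rho_0=\frac{\delta k}{n},\qquad t_l=e^\delta\max\{\hat\rho_l,\rho_0\},\qquad \xi_0=\min\Big\{\frac{\delta^2}{\log(e/\rho_0)},\frac1{\delta\log k}\Big\}.$$

1. Split the path into the fewest intervals $\mathcal I$ such that each is a singleton or satisfies $\max_{\mathcal I}t\le e^{3\delta}\min_{\mathcal I}t$ and $|\mathcal I|\max_{\mathcal I}t\le\xi_0$.
2. In each $\mathcal I$, independently choose anchors $i_{\mathcal I}$ and $j_{\mathcal I}$, uniformly among its first and its last $\lceil\delta|\mathcal I|\rceil$ vertices, respectively.
3. For $l\in\mathcal I$, set $q_l=(\frac12+60\delta)t_l+\rho_0$ if $i_{\mathcal I}\le l\le j_{\mathcal I}$, and $q_l=t_l$ otherwise. Put $Q=\sum_lq_l$.
4. Draw $m=\lceil(1+6\delta)Q\log k\rceil$ vertices independently with probabilities $p_l=q_l/Q$.

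**Output:** The anchors and the drawn vertices.

Appendix B shows that this rule satisfies Theorem II.1(i).

## IV. Worst-Case Examples

In this section, we hide bandlimited signals on scattered vertices without changing the energies noticeably. A vertex that follows the average of two independent neighbors receives only half of their energy. The missing half is given to a hidden signal.

### A. Bands Built from Cells

A *cell* $C$ is a connected vertex set divided into connected blocks in one of two ways:

- two blocks $A$ and $B$;
- three consecutive blocks $A_1,B,A_2$ of a path, in which case $A=A_1\cup A_2$.

Let $\phi_C$ be a unit vector proportional to $\mathbf 1_B/|B|-\mathbf 1_C/|C|$. Its squared entries are $|A|/(|B||C|)$ on $B$ and $|B|/(|A||C|)$ on $A$. Let $V_C$ be the space of vectors supported on $C$, constant on each block and orthogonal to $\phi_C$. It contains $\mathbf 1_C$ and has dimension one or two.

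Partition a graph into cells, and collect some of them into disjoint *groups*, each with connected union. Give each cell a *share* $\theta_C\ge0$. The shares sum to one in each group and vanish outside the groups. A two-block cell with share zero is called *plain*; its division into blocks does not matter. Define

$$V=\bigoplus_CV_C\ \oplus\ \operatorname{span}\Big\{\psi_\Gamma=\sum_{C\in\Gamma}\sqrt{\theta_C}\,\phi_C:\ \Gamma\text{ a group}\Big\}.\tag{3}$$

**Lemma IV.1.** *For suitable signs of the $\phi_C$, the space $V$ is a limit of bands of positive weightings of the graph.*

*Proof.* First consider one cell, and let the weights inside its blocks tend to infinity. The low eigenvectors converge to those of the Laplacian quadratic form restricted to block-constant vectors. For two blocks these are $\mathbf 1_C$ and $\phi_C$. For three blocks, give the two connecting edges the weights $|A_1|$ and $|A_2|$. The limiting eigenvalues are then $0$, $1$ and $1+|A|/|B|$, and the last belongs to $\phi_C$.

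Since a limit of limits of bands is again such a limit, we may make two assumptions. Each cell has a Laplacian $L_C$ with simple eigenvalue $1$, whose eigenvector $\phi_C$ has no zero entry and whose lower eigenvectors span $V_C$. Also, all shares within groups are positive.

In each group, choose edges that join its cells into a tree. Choose the signs so that the two entries of the $\phi_C$ at the ends of each tree edge have the same sign. Let $L'$ and $L''$ be the unit-weight Laplacians of the tree edges and of all other edges between cells. Put

$$L_\eta=\bigoplus_C(1+\eta b_C)L_C+\eta L'+\eta^2L''.$$

Compress the coefficient of $\eta$ to $\operatorname{span}\{\phi_C\}$. The resulting matrix $J$ has negative entries along the trees and no other off-diagonal entries. Its diagonal can be set freely through the $b_C$. Take $b_C=1$ outside the groups, and choose the other $b_C$ so that $J$ annihilates $(\sqrt{\theta_C})_{C\in\Gamma}$ for each $\Gamma$.

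By the Perron–Frobenius theorem, $J\succeq0$ and these vectors span its kernel. First-order perturbation theory [15, Chapter II] shows that the lowest $\dim V$ eigenvalues of $L_\eta$ are separated from the rest for small $\eta>0$, and that their eigenspace tends to $V$. ∎

We define energies and $\kappa$ for $V$ as for a band. For $i\in C$, (3) gives

$$\rho_i=\frac1{|\text{block containing }i|}-(1-\theta_C)\phi_C(i)^2.\tag{4}$$

In particular, $\rho_i=1/|C|$ on a plain cell, and $\rho_i=(|B|+\theta_C|A|)/(|B||C|)$ on $B$.

Applying the upper bound in (1) to $\mathbf 1_C$ gives $\sum_{i\in S\cap C}d_i\le\beta|C|$. Applying the lower bound to $\psi_\Gamma$ then gives, for every group,

$$\frac1{\kappa(S)}\le\sum_{C\in\Gamma}\theta_C\,|C|\max_{i\in S\cap C}\phi_C(i)^2,\tag{5}$$

where an empty maximum is zero. A cell with $S\cap B=\emptyset$ contributes at most $\theta_C|B|/|A|$.

For fixed $S$, the condition $\kappa(S)\le\kappa_0$ passes to limits of bands. Indeed, normalize $\sum d_i=1$ and use compactness; the constant vector keeps $\beta\ge1/n$. There are finitely many sets $S$. Hence one weighting preserves every strict inequality $\kappa(S)>\kappa_0$ that holds for $V$, while approximating its energies as closely as desired. It therefore suffices to prove the lower bounds for spaces of the form (3).

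**Remark IV.2.** Independent draws need $(1-o(1))k\log k$ samples on paths, whatever their distribution. Take $k$ plain cells. After $m\le(1-\varepsilon)k\log k$ draws, the expected number of missed cells is at least $k(1-1/k)^m\to\infty$. Misses are pairwise negatively correlated, so some cell is missed with probability $1-o(1)$. Thus reordering the probabilities of independent draws cannot achieve the saving of Algorithm 1.

### B. Paths: Proof of Theorem II.1(ii)

Cut the path after the vertices $\lfloor cM\rfloor$ into $k$ basic intervals. Let $T=\lceil M^4\rceil$, and form $R=\lfloor k/T\rfloor=k^{1-o(1)}$ *regions*, each consisting of $T$ consecutive basic intervals. The remaining intervals are plain cells.

In each region, draw $s=\lceil2M\rceil$ *marks* independently and uniformly. Call them separated if their distances from one another and from the ends of the region are at least $2M^2$. If they are not separated, keep the $T$ basic intervals as plain cells.

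Otherwise, let $b_1<\dots<b_s$ be their positions within the region. Put $c_0=0$, $c_j=\lfloor b_j/M\rfloor$ and $c_{s+1}=T-1$. The marks leave $s+1$ gaps, indexed by $0\le j\le s$. Gap $j$ has $(c_{j+1}-c_j)M+O(M)$ vertices, and $c_{j+1}-c_j\ge M$. We can therefore cut it into $c_{j+1}-c_j$ intervals of length $M+O(1)$.

Each mark, as the block $B$, forms a cell of share $1/s$ with its two adjacent intervals. The other intervals are plain cells, and the region is one group. Every region contributes dimension $T$, so $\dim V=k$. By (4), an unmarked vertex has energy $1/M+O(M^{-2})$. So does a mark, because $|A|=2M+O(1)$ and its energy is $(1+|A|/s)/(1+|A|)$.

Now fix $S$ with $|S|\le m=(\frac12-\varepsilon)k\log k$. At least $\varepsilon R/2$ regions contain at most $(1+\varepsilon)m/R$ points of $S$. In such a region, $S$ has density at most $(1+\varepsilon+o(1))m/n=o(1)$. For large $k$, all marks avoid $S$ with probability at least

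$$\exp\big(-(1+\varepsilon+o(1))\,sm/n\big)\ge k^{-1+\varepsilon}.\tag{6}$$

Conditionally on this event, the marks are independent and uniform on at least half of the region. They fail to be separated with probability $O(s^2M^2/(TM))=o(1)$.

The regions are independent and $Rk^{-1+\varepsilon}\to\infty$. Hence, with probability $1-o(1)$, some region has separated marks that avoid $S$. Then (5) gives $\kappa(S)\ge2M-O(1)>M$. ∎

### C. Ladders: Proof of Theorem II.2

Put $k'=\lfloor k/M\rfloor$ and give each row $n'=(k-k')M$ vertices. Cut the bottom row into $k'$ segments of length $M^2+O(M)$. On the top row, use $k-k'$ basic intervals of length $M$, and form regions, marks and gap intervals as above, now with $s=M$.

All top intervals are plain cells. In a region with separated marks, each mark $B$ and the bottom segment $A$ below it form a two-block cell of share $1/M$. The other bottom segments are plain cells. The group of the region consists of the cells along the bottom row from its first mark to its last. By separation, distinct marks use distinct segments and the groups are disjoint.

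Again $\dim V=k$, and (4) gives the stated energies. For $m=(1-\varepsilon)k\log k$, the bound (6), with $n'$ in place of $n$, becomes $k^{-1+\varepsilon^2-o(1)}$. So, with probability $1-o(1)$, some region has separated marks that avoid $S$. Then $\kappa(S)\ge M^2-O(M)>M$ by (5). ∎

### D. Arbitrarily Accurate Energies: Proof of Theorem II.3

Put $\nu=1/(5\kappa_0)$, $s=\lceil\nu^{-1}\log k\rceil$, $M=2s(s+2)$ and $n=kM$. A *slot* is an interval of length $(2+1/s)M$, filled in one of two ways:

- **Type 1:** a cell of share $1/s$ with $|B|=4s+2$ and $|A_1|=|A_2|=(s+1)(2s+1)$.
- **Type 2:** a plain cell of length $M$, followed by a two-block cell of share $1/s$ with $|A|=|B|=(s+1)(s+2)$.

By (4), every vertex of either filling has energy exactly $1/M$.

Form $\lfloor k/(4s)\rfloor$ regions of length $4sM$. Each consists of $o$ plain cells of length $M$, then $s$ slots, then $2s-1-o$ plain cells of length $M$. Each region is a group and contributes dimension $4s$. Fill the rest of the path with plain cells of length $M$. Independently, choose each offset $o$ uniformly from $\{0,\dots,2s-1\}$, and give each slot Type 2 with probability $\nu$.

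Call a slot *hit* if $S$ meets the block $B$ that it would have under Type 1. Modulo $M$, these $s$ blocks do not depend on $o$. They start $M/s$ apart and have length at most $2M/s$. A given vertex therefore lies in such a block for at most two pairs of slot and offset.

For large $k$, at least half of the regions contain at most $10s|S|/k$ points of $S$. In such a region, the expected number of hit slots is at most $10|S|/k$. With probability at least $1/2$, their number is at most

$$\frac{20|S|}k\le\frac{\log k}{2\log(1/\nu)}\le\nu s.$$

Given such an offset, all hit slots have Type 2 with probability at least $k^{-1/2}$. Independently, at most $2\nu s$ other slots have Type 2 with probability at least $1/2$. Since there are $k^{1-o(1)}$ such regions, these events occur together in one of them with probability $1-o(1)$. Then (5) yields

$$\frac1{\kappa(S)}\le3\nu+\frac1{s+1}<\frac1{\kappa_0}.\qquad∎$$

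## V. Conclusion

We determined how far the $k\log k$ sampling bound can be improved by combining geodesic distances with estimated energies. In the stated ranges, the best worst-case gain is a factor of two on weighted paths, and there is none on weighted ladders. The examples use edge weights of very different sizes. They do not restrict methods that read those weights or receive the energies as exact real numbers. The leading constant for paths with $n\ge k^{1+c}$ remains open.

## Appendix: Supplementary Material

We use the following classical facts [10]. Let a symmetric tridiagonal matrix have off-diagonal entries $-w_c<0$. Its $d$-th additive compound is indexed by the $d$-subsets $K$. The diagonal entry at $K$ is the sum of the original diagonal entries over $K$. The entry at $(K,K')$ is $-w_c$ if $K'$ arises by moving one element between $c$ and $c+1$, and all other entries vanish.

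The $d\times d$ minors of any $d$ eigenvectors form an eigenvector of the compound, with the sum of their eigenvalues. For the lowest $d$ eigenvectors, these minors are nonzero and have one sign, and every linear combination of the eigenvectors has at most $d-1$ sign changes.

### A. Proof of Theorem III.1

The proof combines this positivity, familiar from one-dimensional fermion systems [11], with the IMS localization identity [12] and a test function from the theory of weighted Hardy inequalities [13].

Assume $i<j$. Let $w_c$ be the weight of the edge $\{c,c+1\}$. Rescale all weights so that $r_c=\sum_{i\le b<c}1/w_b$ satisfies $r_j=1$. Put

$$\lambda=\lambda_k,\qquad \xi=N\bar\rho\le\delta^2,\qquad s_c=\min\{r_c,1-r_c\},\qquad T=\sum_{c=i}^js_c.$$

For piecewise linear $f$, the Cauchy–Schwarz inequality gives

$$\sum_{i\le c<j}w_c\big(f(r_{c+1})-f(r_c)\big)^2\le\int_0^1f'(r)^2\,dr.\tag{7}$$

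*Step 1: Two elementary bounds.* If $x$ is supported on $[i,j]$, then $\|U_k^Tx\|^2\le\xi\|x\|^2$, so $x^TLx\ge(1-\xi)\lambda\|x\|^2$. Take $x_c=\min\{1,s_c/s\}$, where $s>0$ is the $q$-th largest of the $s_c$. By (7), $2/s\ge(1-\xi)\lambda q$. Summing over $q$ gives the first of the bounds

$$\lambda T\le3\log(eN),\qquad T\le N/2.\tag{8}$$

Consecutive slopes $w_c(a_{c+1}-a_c)$ differ by vectors $\Lambda a_c$ of norm at most $\lambda\sqrt{\bar\rho}$. Their average, with weights $1/w_c$, is $a_j-a_i$. Hence

$$\|a_c-a_{c'}\|\le(2+\lambda N)\sqrt{\bar\rho}\,|r_c-r_{c'}|.$$

Let $\eta=\delta/(2+\lambda N)$ and $J=\{c\in[i,j]:s_c\ge\eta\}$. A row with $r_c<\eta$ is within $\delta\sqrt{\bar\rho}$ of $a_i$, and a row with $r_c>1-\eta$ is within $\delta\sqrt{\bar\rho}$ of $a_j$. This proves (2) for $l\notin J$. From now on, $l\in J=[i'+1,j'-1]$.

*Step 2: A positive representation.* Choose the sign of one eigenvector so that all $k\times k$ minors of $U_k$ are positive. For $K=\{c_1<\dots<c_{k-1}\}$ and $y\in\mathbb R^k$, define

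$$F_y(K)=\det(y,a_{c_1},\dots,a_{c_{k-1}}).$$

Let $H$ be the $(k-1)$-th additive compound of $L$, and let $E=\operatorname{tr}\Lambda$. Then

$$\langle F_y,F_{y'}\rangle=\langle y,y'\rangle,\qquad \sum_{K\ni c}F_y(K)^2\le\rho_c\|y\|^2,\qquad (E-H)F_y=F_{\Lambda y}.\tag{9}$$

The first two follow from the Cauchy–Binet formula; the sum in the second equals $\rho_c\|y\|^2-\langle a_c,y\rangle^2$. The third holds because the minors omitting the $b$-th eigenvector have eigenvalue $E-\lambda_b$.

Let $\mathcal K=\{K:K\cap J=\emptyset\}$. On $\mathcal K$, define $\sigma(K)=(-1)^{|K\cap[1,i']|}$ and $G_y=\sigma F_y$. Positivity of the minors gives $G_{a_c}\ge0$ for $i'\le c\le j'$. Let $A$ be the principal submatrix of $E-H$ on $\mathcal K$. Its off-diagonal entries are nonnegative, so $e^{tA}$ is entrywise nonnegative for $t\ge0$. Moves within $\mathcal K$ preserve $\sigma$.

For $c\in J$, we have entrywise

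$$\sum_{c'}L_{cc'}G_{a_{c'}}=G_{\Lambda a_c}\ge AG_{a_c}.\tag{10}$$

Indeed, by (9), the difference at $K$ is a sum of positive multiples of $\sigma(K)F_{a_c}(K')$, over neighbors $K'\notin\mathcal K$. Such a $K'$ either contains $c$ or has as many elements to the left of $c$ as $K$ has. Every term is therefore nonnegative.

*Step 3: Localization.* Let $\zeta_c=\max\{0,1-s_c/\eta\}$ on $[i,j]$, and $\zeta_c=1$ elsewhere. Put $Z(K)=\prod_{c\in K}\zeta_c$. Then $Z$ vanishes off $\mathcal K$ and equals $1$ unless $K$ meets $[i,j]$. By (9),

$$\|ZG_y\|^2\ge(1-\xi)\|y\|^2.\tag{11}$$

Expanding the quadratic form gives

$$\langle ZG_y,AZG_y\rangle=\langle Z^2F_y,F_{\Lambda y}\rangle-\sum_{\{K,K'\}}|H_{KK'}|F_y(K)F_y(K')\big(Z(K)-Z(K')\big)^2.$$

Write $v=\langle y,\Lambda y\rangle$, so that $\|\Lambda y\|^2\le\lambda v$. The first term is at least

$$v-\sqrt{\xi\lambda v}\,\|y\|\ge-\xi\lambda\|y\|^2/4.$$

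By (9), moves across the edge $\{c,c+1\}$ contribute at most $w_c(\zeta_{c+1}-\zeta_c)^2\bar\rho\|y\|^2$ to the sum. By (7), the whole sum is at most $2\bar\rho\|y\|^2/\eta$.

Set $\mu=\frac43(\xi\lambda/4+2\bar\rho/\eta)$. Using (11) and $\xi\le1/4$, we obtain $\langle ZG_y,(A+\mu)ZG_y\rangle\ge0$ for all $y$. Moreover, (8) and the hypothesis give

$$\mu T\le\delta^2+\tfrac{32}3\delta\le12\delta.\tag{12}$$

Write $[f,f']_t=\langle f,e^{t(A+\mu)}f'\rangle$. This is nonnegative when $f,f'\ge0$. For $f=ZG_y$, the function $[f,f]_t$ is convex in $t$ with nonnegative derivative at zero, so it is nondecreasing for $t\ge0$.

*Step 4: Exit from $J$.* Run the Markov chain $X_t$ with generator $-L$ from $l$ until the time $\tau$ at which it leaves $J$. By (10), each entry of $e^{(t\wedge\tau)A}G_{a_{X_{t\wedge\tau}}}$ is a nonnegative supermartingale. Fatou's lemma and $Z\le1$ give

$$G_{a_l}\ge\mathbb E\big[e^{\tau A}ZG_{a_{X_\tau}}\big].\tag{13}$$

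Let $\theta$ be the probability of exit at $i'$. Let $\tau_1,\tau_2$ be independent, with the laws of $\tau$ conditioned on exit at $i'$ and at $j'$, respectively.

By the Markov property, the expected time spent at $c$, conditioned on either exit, is the conditional probability of visiting $c$ multiplied by $(L_{JJ}^{-1})_{cc}$. Also,

$$(L_{JJ}^{-1})_{cc}=\frac{(r_c-r_{i'})(r_{j'}-r_c)}{r_{j'}-r_{i'}}\le s_c.$$

Thus $\mathbb E\tau_1\le T$ and $\mathbb E\tau_2\le T$.

Put $h=\theta a_{i'}+(1-\theta)a_{j'}$, $f_1=\theta ZG_{a_{i'}}$, $f_2=(1-\theta)ZG_{a_{j'}}$ and $f=f_1+f_2=ZG_h$. If $\tau_1\le\tau_2$, positivity and monotonicity give

$$\begin{aligned}[f,f_1]_{\tau_1}+[f,f_2]_{\tau_2}&\ge[f_1,f_1]_{\tau_1}+[f_1,f_2]_{\tau_1}+[f_2,f_2]_{\tau_1}\\&=\tfrac12\big([f,f]_{\tau_1}+[f_1,f_1]_{\tau_1}+[f_2,f_2]_{\tau_1}\big)\\&\ge\tfrac12\big(\|f\|^2+\|f_1\|^2+\|f_2\|^2\big).\end{aligned}$$

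The case $\tau_2\le\tau_1$ is symmetric. Take the inner product of (13) with $f$. Using (11), $\theta^2+(1-\theta)^2\ge\frac12$ and $\mathbb Ee^{-\mu(\tau_1+\tau_2)}\ge e^{-2\mu T}$, we get

$$2\langle f,G_{a_l}\rangle\ge e^{-2\mu T}(1-\xi)\big(\|h\|^2+\tfrac12\min\{\rho_{i'},\rho_{j'}\}\big).$$

By (9), sets outside $\mathcal K$ contribute at most $\xi\bar\rho$ in absolute value to $\langle h,a_l\rangle=\langle F_h,F_{a_l}\rangle$. Sets in $\mathcal K$ contribute at least $\langle f,G_{a_l}\rangle$. With (12), this yields

$$2\langle h,a_l\rangle\ge\|h\|^2+\tfrac12\underline\rho-38\delta\bar\rho.$$

Equivalently, $\|a_l-h\|^2\le\rho_l-\frac12\underline\rho+38\delta\bar\rho$. By Step 1, $h_l=\theta a_i+(1-\theta)a_j$ is within $\delta\sqrt{\bar\rho}$ of $h$. Replacing $h$ by $h_l$ adds at most $4\delta\bar\rho$, which proves (2). ∎

### B. Proof of Theorem II.1(i)

Run Algorithm 1 with $\gamma=\delta$. All implied constants below are absolute. Put $\tilde\rho_l=\max\{\rho_l,\rho_0\}$. Then $\tilde\rho_l\le t_l\le e^{2\delta}\tilde\rho_l$ and $\sum_lt_l=(1+O(\delta))k$.

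*Step 1: The number of samples.* Write $L=\nabla^TW\nabla$, where $\nabla$ is the difference matrix and $W$ is diagonal. For $x$ in the band, $W^{1/2}\nabla x$ lies in the span of the lowest $k-1$ eigenvectors of the tridiagonal matrix $W^{1/2}\nabla\nabla^TW^{1/2}$. Hence $x$ has at most $k-1$ monotone stretches.

On each stretch, the total variation of $\log(1+x_l^2/\rho_0)$ is at most the sum of its two end values. By concavity, its total variation along the path is at most $2k\log(1+\|x\|^2/(k\rho_0))$.

Take $x=U_ky$ with $y$ standard Gaussian. Then $\mathbb E\log(1+x_l^2/\rho_0)=\varphi(\rho_l)$, where $\varphi(\rho)=\mathbb E\log(1+\rho y_1^2/\rho_0)$. By Jensen's inequality, $\varphi(\rho_l)$ has total variation at most $2k\log(1+1/\rho_0)$. The function $\varphi$ is increasing, and $\rho\varphi'(\rho)\ge\mathbb E[y_1^2/(1+y_1^2)]$ for $\rho\ge\rho_0$. Therefore $\log\tilde\rho_l$ has total variation $O(k\log(e/\rho_0))$.

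Cut the path greedily into $O(\delta^{-1}k\log(e/\rho_0))$ intervals on which $\log\tilde\rho$ oscillates by at most $\delta$. On each of them, $\log t$ oscillates by at most $3\delta$. Cut each further into pieces of length $\max\{1,\lfloor\xi_0/\max t\rfloor\}$, with at most one shorter piece. This adds $O(k/\xi_0)$ pieces and gives a partition allowed in line 1.

Fewer than $2\delta|\mathcal I|$ vertices of $\mathcal I$ lie outside $[i_{\mathcal I},j_{\mathcal I}]$, so $Q\le(\frac12+O(\delta))k$. Altogether,

$$|S|\le\big(\tfrac12+O(\delta)\big)k\log k+O\big(\delta^{-2}k\log(e/\rho_0)\big).\tag{14}$$

*Step 2: A concentration bound.* Let $X$ be a sum of independent positive semidefinite $k\times k$ matrices $X_b$ of norm at most $R$. For each real $\theta$, with probability at least $1-k^{-\delta}$,

$$\theta X\preceq(e^\theta-1)\mathbb EX+(1+\delta)R\log k\cdot I.\tag{15}$$

This is the matrix Chernoff argument. We use the inequality $\mathbb E\operatorname{tr}e^{B+Y}\le\operatorname{tr}e^{B+\log\mathbb Ee^Y}$ for fixed symmetric $B$ and random symmetric $Y$ [14, Corollary 3.3]. Since $\log\mathbb Ee^{\theta X_b/R}\preceq(e^\theta-1)\mathbb EX_b/R$, it gives

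$$\mathbb E\operatorname{tr}\exp\big((\theta X-(e^\theta-1)\mathbb EX)/R\big)\le k.$$

Markov's inequality proves (15).

*Step 3: The anchors.* Let

$$A_0=\sum_{\mathcal I}|\mathcal I|\big(a_{i_{\mathcal I}}a_{i_{\mathcal I}}^T+a_{j_{\mathcal I}}a_{j_{\mathcal I}}^T\big).$$

Singletons contribute at most $2I$. The other terms have norm at most $\xi_0\le1/(\delta\log k)$ and total expectation at most $\delta^{-1}I$. By (15) with $\theta=1$, we have $A_0\preceq4\delta^{-1}I$ with probability at least $1-k^{-\delta}$.

Condition on the anchors. For $l\in[i_{\mathcal I},j_{\mathcal I}]$, take $h_l$ from Theorem III.1 with $\bar\rho=\max_{\mathcal I}t$, or $h_l=a_l$ if $\mathcal I$ is a singleton. The theorem applies because $|\mathcal I|\le1/\rho_0$ and $\xi_0\log(e/\rho_0)\le\delta^2$. For all other $l$, put $h_l=0$. Write $z_l=a_l-h_l$.

Every energy on $\mathcal I$ is at least $e^{-5\delta}t_l-\rho_0$. Thus (2) and convexity give

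$$\|z_l\|^2\le q_l,\qquad \|h_l\|^2\le3q_l,\qquad \|a_l\|^2\le3q_l,\qquad \sum_lh_lh_l^T\preceq A_0.$$

Summing $a_la_l^T\preceq(1-\delta)^{-1}z_lz_l^T+\delta^{-1}h_lh_l^T$ also gives

$$\sum_lz_lz_l^T\succeq(1-\delta)I-\delta^{-1}A_0.$$

*Step 4: The independent draws.* For the drawn vertices $\omega_1,\dots,\omega_m$, let

$$X_a=\sum_{b=1}^m\frac{a_{\omega_b}a_{\omega_b}^T}{mp_{\omega_b}},$$

and define $X_z$ and $X_h$ in the same way. Put $\vartheta=\log(1/\delta)$ and $\vartheta'=12\vartheta/\delta$. Apply (15) to $X_z$, $X_h$ and $X_a$, with $\theta=-\vartheta$, $\vartheta'$ and $1$, respectively. With probability at least $1-3k^{-\delta}$,

$$\vartheta X_z\succeq\Big((1-\delta)^2-\frac{1+\delta}{1+6\delta}\Big)I-\frac{A_0}\delta\succeq\delta I-\frac{A_0}\delta,$$

$$\vartheta'X_h\preceq e^{\vartheta'}A_0+3I,\qquad X_a\preceq5I.$$

Let $K=1/(2\delta\vartheta)+e^{\vartheta'}/\vartheta'$. Since $X_a\succeq\frac12X_z-X_h$, we conclude that

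$$\frac\delta{4\vartheta}I\preceq X_a+KA_0\preceq\Big(5+\frac{4K}\delta\Big)I.$$

This is (1), with weights known to the rule and bounds depending only on $\delta$. Choosing $\delta$ to be a small multiple of $\varepsilon$ in (14) completes the proof. ∎

With no anchors and $q_l=t_l$, Step 4 is the standard proof that $(1+\varepsilon)k\log k$ independent draws suffice on every graph. This matches Theorem II.2.
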